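# A Sharp Threshold for Recovering Binary Factors with Indian Buffet Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Indian buffet process (IBP) and its phylogenetic extension (pIBP) are used to discover binary factors, but their posterior theory describes only the feature similarity matrix $ZZ^T$. This paper determines when the factors themselves can be recovered. Suppose that $n$ individuals carry $K$ uniformly random binary factors and that $p\ge n^{1+\epsilon}$ measurements are taken. We prove an all-or-nothing transition at
$$K^*=\frac n4\log_2\min\Big(n,\frac pn\Big).$$
Below $K^*$, the IBP and two-group pIBP posteriors, truncated at a level estimated from the data, recover every entry of every factor. Above $K^*$, no method finds vectors correlated with more than a vanishing fraction of the factors. The proof rests on a sharp inequality that bounds the error in $Z$ by the error in $ZZ^T$. Its central step uses the polynomial Freiman–Ruzsa theorem.

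**Bayesian Nonparametrics, Indian Buffet Process, Overcomplete Factor Analysis, Phase Transition.**

## 1 Introduction

The Indian buffet process [10] and the phylogenetic Indian buffet process [16] are priors on a binary matrix $Z$ whose columns record which individuals carry each latent factor. Chen, Gao and Zhao [2] began their frequentist study. For $n$ individuals, $K$ factors and $p\gg nK^2$ measurements, they proved that the posterior of $ZZ^T$ contracts at the squared Frobenius rate $K^4n^3/p$. Li et al. [14] weakened the condition on $p$ for sparse factors. Both results concern $ZZ^T$. Applications, including the breast cancer study in [2], interpret individual columns of $Z$.

This is a real gap. A real matrix can be rotated without changing $ZZ^T$, so only the binary constraint can identify the factors. When $K<n$, one can look for the binary vectors in the range of $ZZ^T$. When $K>n$, that range is typically the whole space. There is also a counting obstruction. The data determine each of the roughly $n^2/2$ entries of $ZZ^T$ to about $\frac12\log_2\min(K,p/K)$ informative bits, while $Z$ contains $nK$ bits.

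In this paper we show that counting is the only obstruction, for every $p\ge n^{1+\epsilon}$. Almost every factor matrix is recovered exactly up to the counting bound, and the IBP posterior attains this limit. Beyond it, even approximate recovery is impossible. In particular, when $K\asymp n\log n$, recovery takes
$$p=n^{1+o(1)}\,16^{K/n}$$
measurements, until this quantity reaches $n^2$. After that point no number of measurements suffices.

Section 2 describes the model and Section 3 the priors. Section 4 states the results and outlines the argument. Section 5 discusses related work and open problems. All proofs are in the supplement.

## 2 Problem Setting

### 2.1 Notation

Logarithms, entropy $H$ and mutual information $\mathrm I$ are in base 2. For a vector or matrix $v$, $|v|$ is the number of nonzero entries. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A vector is *ternary* if its entries lie in $\{0,\pm1\}$. Limits are taken as $n\to\infty$, and "whp" means with probability tending to one. Constants $C$ may depend on fixed parameters and may change between lines.

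### 2.2 Binary Factor Model

As in [2], $X=ZA+E$, where $Z\in\{0,1\}^{n\times K}$ and the loadings $A$ and noise $E$ have independent standard normal entries. The $p$ columns of $X$ are therefore independent $N(0,ZZ^T+I_n)$ vectors. We write $P_Z$ for the law of $X$, and $[Z]$ for the class of $Z$ under column permutations.

The true matrix $Z_0$ is uniform on $\{0,1\}^{n\times K}$. Thus our positive results are frequentist statements about all but a vanishing fraction of factor matrices.

### 2.3 Distance Between Factor Matrices

Let $d(Z,Z_0)$ be the least number of operations that turn $Z_0$ into a member of $[Z]$. An operation either changes one entry or replaces one column by its complement. We have $d(Z,Z_0)=0$ exactly when $[Z]=[Z_0]$. At most $\{(n+1)K\}^j$ classes lie at distance $j$ from $Z_0$.

## 3 Indian Buffet Process Priors

We use the priors of [2]. Given $\alpha\sim\mathrm{Gamma}(1,1)$, the factor frequencies form a Poisson process of intensity $\alpha\,d\pi/\pi$ on $(0,1)$. The individuals are split into two groups of equal size, and $\eta\in[0,1)$ is fixed. A factor of frequency $\pi$ is given to each whole group with probability $1-(1-\pi)^\eta$. Independently, it is given to each individual with probability $1-(1-\pi)^{1-\eta}$. The case $\eta=0$ is IBP, and $\eta>0$ gives the two-group pIBP.

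Let $\Pi_K$ be the resulting prior on $[Z]$, conditioned on having at most $K$ nonzero columns. Matrices with fewer columns are padded with zeros.

## 4 Recovery of the Factor Matrix

### 4.1 The Threshold

Fix $\epsilon\in(0,1)$ and assume $p\ge n^{1+\epsilon}$. Put
$$K^*=\frac n4\log\min(n,p/n),\qquad \Omega=(I_n+\mathbf 1\mathbf 1^T)^{-1/2}.$$
Let $\hat K$ be the integer nearest to $\frac4n\operatorname{tr}\{\Omega(p^{-1}XX^T-I_n)\Omega\}$.

**Theorem 4.1.** *If $K\le(1-\epsilon)K^*$, then for both IBP and pIBP,*
$$\mathbb E\,\Pi_K\big([Z]=[Z_0]\mid X\big)\to1.$$
*Moreover, $\hat K=K$ whp, so the same conclusion holds for $\Pi_{\hat K}$.*

**Theorem 4.2.** *If $K\ge(1+\epsilon)K^*$, then each column $u$ of $Z_0$ satisfies $\mathrm I(u;X)=o(n)$. Consequently, fix $\gamma>0$ and compute from $X$ any list of $2^{o(n)}$ binary vectors. The expected fraction of columns of $Z_0$ within Hamming distance $(\frac12-\gamma)n$ of the list tends to zero.*

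The tree in Theorem 4.1 is unrelated to $Z_0$. In this setting, a mis-specified two-group tree therefore does not move the threshold.

### 4.2 From the Similarity Matrix to the Factors

Both theorems depend on the following inequality. For a matrix $B$ with singular values $s_i$, define $\Phi(B)=\sum_i\min(s_i^2,n^2)$.

**Theorem 4.3.** *Fix $a,\epsilon\in(0,1)$, and let $K\le(1-\epsilon)\frac a4n\log n$. Whp, every $Z\in\{0,1\}^{n\times K}$ satisfies*
$$\|ZZ^T-Z_0Z_0^T\|_F^2\ \ge\ \Phi\big(\Omega(ZZ^T-Z_0Z_0^T)\Omega\big)\ \ge\ n^{1-a}\,d(Z,Z_0).$$

The first inequality holds because $\|\Omega\|\le1$. The second converts the loss studied in [2] into a loss on the factors. It also locates the limit of identifiability.

**Corollary 4.1.** *If $K\le(\frac14-\epsilon)n\log n$, then whp $[Z_0]$ is the only class with at most $K$ columns whose similarity matrix is $Z_0Z_0^T$. If $K\ge(\frac14+\epsilon)n\log n$, then whp it is not the only one.*

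The functional $\Phi$ is chosen to match the likelihood. The next lemma allows additional known factors, which are needed for Theorem 4.2.

**Lemma 4.1.** *Let $K\le(1-\epsilon)K^*$. Let $Z_1$ be an independent uniform binary matrix with $n$ rows and at most $n\log^2n$ columns, possibly none. Whp, for every $Z\in\{0,1\}^{n\times K}$, the Hellinger affinity of $P_{(Z,Z_1)}$ and $P_{(Z_0,Z_1)}$ is at most $\exp\{-n^{\epsilon^2/4}d(Z,Z_0)\}$.*

### 4.3 Outline of the Argument

Reveal a rounded similarity matrix one individual at a time. If the earlier rows of $Z_0$ were known, the new entries could carry at most $K$ bits. This reaches only half of the threshold. We must show that the new entries carry up to $2K$ bits as long as the earlier rows remain uncertain.

Given the similarity matrix and a few columns, the other columns are nearly independent. We attach to their conditional law a subspace $V$. Modulo $V$ a column is almost known, while inside $V$ sums of columns gain entropy at the maximal rate. If $V$ has small codimension, the new entries have full entropy. If it has large codimension, the known projections almost determine $Z_0$. Since entropy cannot keep growing beyond the counting bound, only $2^{o(nK)}$ candidates remain there.

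A few unused individuals then test all these candidates. A candidate that passes induces a map of the Boolean cube that nearly preserves differences. We prove that such a map is close to a signed permutation, and repeat the argument at successively smaller scales.

## 5 Discussion

### 5.1 Related Work on Binary Factorization

Odlyzko [18] and Kahn, Komlós and Szemerédi [11] showed that the span of at most $n-C$ random sign vectors whp contains no other sign vector, up to sign. This gives noiseless identifiability for such $K$. Slawski, Hein and Lutsik [21] and Kueng and Tropp [13] give algorithms for linearly independent binary factors, and the latter also use a passage from binary to sign factors. Chen, Song, Tao and Zhang [3] treat random sparse rows with more rows than columns. For $K\asymp n$ and additive Gaussian noise, Barbier et al. [1] predict a factorization transition from simulations and mean-field calculations.

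The proof borrows several ideas. The counting bound is a quadratic analogue of the coin-weighing bound of Erdős and Rényi [5]. Deducing that nothing is recoverable from saturation of the mutual information is familiar from all-or-nothing phenomena [19]. Revealing some variables to decorrelate the others is the pinning method [17]. Lemma A.2 rests on the theorem of Gowers, Green, Manners and Tao [8], and its passage from $\mathbb F_2$ to $\mathbb Z$ is inspired by [9]. The coordinatewise entropy comparison in Lemma A.3 follows the style of Gilmer [7].

### 5.2 Open Problems

Our results assume balanced factors and known variances, and they do not give an efficient algorithm. It remains to find the threshold for unequal frequencies and for factors generated along a tree. We also do not analyze the untruncated posterior, which produced many small spurious factors in the simulations of [2].

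# Supplement

## A Proofs

### A.1 Preparatory Lemmas

We use the following published facts.

- **(F1)** A linear form in independent fair bits with $b\ge1$ nonzero coefficients takes each value with probability at most $\min(\frac12,b^{-1/2})$ [4]. For a linear map of rank $\tau$, the bound is $2^{-\tau}$ [18].
- **(F2)** A subset of $\{\pm1\}^k$ with more than $\sum_{i<d}\binom ki$ elements realizes all patterns on some $d$ coordinates [20].
- **(F3)** If $y\in\{\pm1\}^\ell$ has $H(y)\ge\ell-D$, it can be coupled with a uniform $\tilde y$ so that $\mathbb E|y-\tilde y|\le\sqrt{\ell D}$ [15].
- **(F4)** A $\pm1$-valued function on the cube whose degree-one Fourier weight is at least $1-\theta$ differs from some signed coordinate with probability at most $C\theta$ [6].
- **(F5)** For random variables in $\mathbb F_2^r$, put $\varrho[\xi;\xi']=H(\xi+\xi')-\frac12H(\xi)-\frac12H(\xi')$, computed with independent copies. This satisfies the triangle inequality. For every $\xi$, the uniform variable $\upsilon$ on some subspace has $2\varrho[\xi;\upsilon]\le11\varrho[\xi;\xi]$ [8, Theorem 1.8].
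- **(F6)** Independent variables satisfy $H(\xi_1+\xi_2+\xi_3)-H(\xi_1+\xi_2)\le H(\xi_1+\xi_3)-H(\xi_1)$ [12].
- **(F7)** If $U$ is a uniform $n\times K$ sign matrix, then with probability at least $1-2e^{-t^2/C}$, every unit vector $v$ has $\|U^Tv\|$ within $C\sqrt n+t$ of $\sqrt K$ [22, Theorem 5.39].

The next four lemmas are proved in Section B.

**Lemma A.1.** *Fix $\theta>0$ and an integer $s\ge1$. There is $C$ with the following property. Let $N\ge2$ and $\mathcal S\subset\{-s,\dots,s\}^N$. Let $D$ be uniform on $\{0,1\}^{L\times N}$ or on $\{\pm1\}^{L\times N}$. Let $b\ge1$ be an integer, $\sigma\ge1$ and $q=\sqrt b/\sigma$. If $q\ge C$ and $q^L\ge|\mathcal S|^{1+\theta}$, then with probability at least $1-q^{-L}$, no ball of radius $\sigma\sqrt L$ contains $Dv$ for more than $N^{Cb}$ points $v\in\mathcal S$.*

**Lemma A.2.** *For every $\delta>0$ there is $s_0$, independent of $m$, with the following property. Let $\zeta_1,\zeta_2,\dots$ be i.i.d. in $\{\pm1\}^m$ with any law. There is a subspace $V$ spanned by ternary vectors such that the orthogonal projection $P$ onto $V^\perp$ satisfies $H(P\zeta_1)\le\delta m$ and*
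$$H(\zeta_1+\dots+\zeta_s\mid P\zeta_1,\dots,P\zeta_s)\ge\tfrac12(\dim V-3\delta m)\log s\qquad(s\ge s_0).$$

A relation $\Gamma\subset\{\pm1\}^k\times\{\pm1\}^k$ has *multiplicity* at most $N$ if, as $(x,y)$ and $(x',y')$ range over $\Gamma$, each value of $y-y'$ occurs with at most $N$ values of $x-x'$.

**Lemma A.3.** *For every $\gamma>0$ there is $\delta>0$ with the following property. Let $2/\delta\le w\le k$, with $w$ an integer. Suppose $\Gamma$ has multiplicity at most $2^{\delta w}$ and $|x-y|\le w$ on $\Gamma$. Then there is a signed permutation $R$ such that at most $2^{k-\delta w}$ points $x$ belong to a pair $(x,y)\in\Gamma$ with $|x-Ry|>\gamma w$.*

We call these points $x$ *exceptional*. In the next lemma and in Sections A.3, A.4 and B.4, put
$$k=\Big\lfloor(1-\epsilon)\frac a4n\log n\Big\rfloor,\qquad\lambda=\frac a2\log n,\qquad\Delta=n^{(1-a)/2}\log n.$$
Then $\log(\sqrt k/\Delta)=(1+o(1))\lambda$ and $2k/\lambda\le(1-\epsilon)n$. Let $\mathrm{rd}(y)=\lfloor y/\Delta\rfloor$, entrywise. By comparison of volumes, $\mathrm{rd}$ takes $2^{O(N)}$ values on a ball of radius $O(\Delta\sqrt N)$ in $\mathbb R^N$.

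**Lemma A.4.** *Fix $\delta>0$. Let $m\lambda\le3k$, and let $M$ be uniform on $\{\pm1\}^{m\times k}$. Whp, for every subspace $V$ spanned by ternary vectors and every $y\in\mathbb R^m$,*
$$\#\{x\in\{\pm1\}^k:\operatorname{dist}(Mx-y,V)\le\Delta\sqrt m\}\le2^{(k-\lambda\operatorname{codim}V)_++\delta k}.$$

### A.2 Proofs of Lemma 4.1, Theorems 4.1–4.2 and Corollary 4.1

This subsection assumes Theorem 4.3. Form $U(Z)$ by adding a zero row to $Z$ and replacing every $0$ by $-1$. After multiplication of its columns by independent signs, $U(Z_0)$ is uniform. Let $J$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $B$ consist of its columns indexed by the original rows. Then
$$JU(Z)=2BZ,\qquad B^TB=\Omega^2,\qquad d(Z,Z_0)=\min_R|U(Z)R-U(Z_0)|,\tag{A.1}$$
where $R$ ranges over signed permutations.

*Proof of Lemma 4.1.* Passing to subsequences, assume $\log\min(n,p/n)/\log n\to a^*\in[\epsilon,1]$. Theorem 4.3 applies with $a=(1-\epsilon/2)a^*$ and with $\epsilon/3$ in place of $\epsilon$.

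Let $\Sigma$ and $\Sigma_0$ be the two covariance matrices. By (A.1) and (F7), whp $\|\Omega\Sigma_0\Omega\|\le\kappa:=Cn\log^2n$. Let $\theta_i$ be the eigenvalues of $\Sigma_0^{-1}(\Sigma-\Sigma_0)$. The singular values of $\Omega(\Sigma-\Sigma_0)\Omega$ are at most the correspondingly ordered absolute values of $\kappa\theta_i$. Hence
$$\kappa^2\sum_i\min(1,\theta_i^2)\ge n^{1-a}d(Z,Z_0).$$
The affinity equals
$$\prod_i\Big(1-\frac{\theta_i^2}{(2+\theta_i)^2}\Big)^{p/4}\le\exp\Big\{-\frac p{36}\sum_i\min(1,\theta_i^2)\Big\}.$$
Finally, $pn^{1-a}/\kappa^2\ge n^{\epsilon^2/2-o(1)}$. ∎

*Proof of Theorem 4.1.* Given $\alpha$, the multiplicities of the nonzero columns $u$ are independent Poisson variables with means $\alpha\nu(u)$, where $\nu(u)=\int_0^1\mathbb P(u\mid\pi)\,d\pi/\pi$. Their total weight $\bar\nu=\sum_{u\ne0}\nu(u)$ is at most $n$. Put $\nu(0)=1+\bar\nu$. Integrating out $\alpha$ gives
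$$\Pi_K([Z])\le c_{n,K}\prod_{l\le K}\nu(u_l)$$
for a matrix with columns $u_l$, with equality when the columns are distinct and nonzero. Whp $Z_0$ has this property.

Suppose $u\ne0$ is not identically one on either group. The substitution $t=1-(1-\pi)^{1-\eta}$ gives
$$\nu(u)\asymp\int_0^1t^{|u|-1}(1-t)^{n-|u|+3\eta/(1-\eta)}\,dt.$$
Thus $n^{-C}\le\nu(u)\binom n{|u|}\le n^C$, and this also holds for $u=0$. One operation changes the binomial coefficient by a factor of at most $n$. The remaining columns have $\nu(u)\le n$, and whp each is at least $n/5$ operations away from every column of $Z_0$. It follows that whp
$$\Pi_K([Z])\le n^{Cd(Z,Z_0)}\,\Pi_K([Z_0])\quad\text{for all }Z.$$

The posterior mass of $[Z]$ is at most the square root of its posterior odds against $[Z_0]$. By Lemma 4.1, whp
$$\mathbb E_{Z_0}\Pi_K([Z]\ne[Z_0]\mid X)\le\sum_{j\ge1}n^{Cj}\exp(-n^{\epsilon^2/4}j)\to0.\tag{A.2}$$

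Given $Z_0$, the statistic defining $\hat K$ has mean $\|JU(Z_0)\|_F^2/n$, and whp its variance is $O(\kappa^2/(np))=o(1)$. This conditional mean has expectation $K$ and variance at most $2K/n^2$. Hence $\hat K=K$ whp. ∎

*Proof of Theorem 4.2.* If $K\ge n\log^2n$, independence of the columns gives $K\,\mathrm I(u;X)\le H(Z_0Z_0^T)\le n^2\log(K+1)$, which suffices.

Assume $K<n\log^2n$, and let $G=\lfloor\sqrt p\,Z_0Z_0^T/K\rfloor$. Each entry of $G$ is a function of a binomial variable and has variance $O(p/K)$. Its entropy is therefore at most $\frac12\log\min(K,p/K)+O(1)$, and $H(G)\le(1+o(1))nK^*$.

Let $\Sigma=Z_0Z_0^T+I_n$, and let $\Sigma'$ be a conditionally independent copy given $G$. Convexity of relative entropy and the formula for the symmetrized Gaussian divergence give
$$\mathrm I(Z_0;X\mid G)\le Cp\,\mathbb E\big[\|\Sigma^{-1}\|\,\|\Sigma'^{-1}\|\,\|\Sigma-\Sigma'\|_F^2\big]\le Cn^2K^2\,\mathbb E\|\Sigma^{-1}\|^2.$$
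For $U=2Z_0-\mathbf 1\mathbf 1^T$, we have $4Z_0Z_0^T\succeq UU^T-U\mathbf 1\mathbf 1^TU^T/K$. Since $K/n\to\infty$, (F7) and Bernstein's inequality bound this below by $(K/4)I_n$, except with probability $e^{-K/C}$. Also $\|\Sigma^{-1}\|\le1$ always. Thus $\mathrm I(Z_0;X\mid G)=O(n^2)$, and $\mathrm I(Z_0;X)\le(1+o(1))nK^*$.

Fix $\theta\in(0,\epsilon)$ and write $Z_0=(Z_2,Z_1)$, where $Z_2$ has $K_2=\lfloor(1-\theta)K^*\rfloor$ columns. Lemma 4.1 and the sum in (A.2) show that maximum likelihood recovers $[Z_2]$ from $(X,Z_1)$ whp. Fano's inequality gives $\mathrm I(Z_2;X\mid Z_1)\ge(1-o(1))nK_2$. Therefore
$$\epsilon K^*\,\mathrm I(u;X)\le\mathrm I(Z_1;X)\le(\theta+o(1))nK^*.$$
Since $\theta$ is arbitrary, $\mathrm I(u;X)=o(n)$.

If $u$ were independent of $X$, it would be close to the list with probability $2^{-\Omega(n)}$. By data processing, its actual probability of being close is $O((\mathrm I(u;X)+1)/n)$. ∎

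*Proof of Corollary 4.1.* For the first assertion, take $a$ close to one in Theorem 4.3. For the second, it suffices to treat $K=\lceil(\frac14+\epsilon)n\log n\rceil$, since adding columns preserves non-uniqueness. Whp all entries of $Z_0Z_0^T$ are within $\sqrt K\log n$ of their means. There are at most $2^{(1/4+o(1))n^2\log n}$ such matrices, and each accounts for at most $K!$ identifiable values of $Z_0$. The total is $o(2^{nK})$. ∎

### A.3 Entropy of the Similarity Matrix

**Theorem A.1.** *There is $m=m(n)$ with $m\lambda=(2+o(1))k$ such that, for $M$ uniform on $\{\pm1\}^{m\times k}$ and $G=\mathrm{rd}(MM^T)$, we have $H(M\mid G)=o(nk)$.*

*Proof.* Let $x$ be an independent uniform sign vector. We prove that, for fixed $\theta\in(0,\frac14)$, large $n$ and $\theta k\le m\lambda\le3k$,
$$H(M\mid G)\le\theta mk\qquad\text{or}\qquad H(\mathrm{rd}(Mx)\mid G)\ge m\lambda-\theta k.\tag{A.3}$$

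This suffices. The second entropy is the increase in $H(G)$ when a row is added, and its lower bound is trivial for $m\lambda<\theta k$. If that bound held for all $m<m_1=\lceil(2+3\theta)k/\lambda\rceil$, summation would give $H(G)>m_1k$ at $m_1$ rows. This is impossible, so the first alternative holds for some $m$ with $\theta k/\lambda\le m<m_1$. For this $m$,
$$(1-\theta)mk\le H(G)\le(1+o(1))m^2\lambda/2.$$
Now let $\theta$ tend slowly to zero.

To prove (A.3), fix $\delta$ small in terms of $\theta$. Choose a constant $s\ge s_0(\delta)$ so that the entropy $h_s$ of a sum of $s$ fair signs is at most $\frac{1+\delta}2\log s$. Put $T=\lfloor k/\log k\rfloor$ and $t=sT$.

**Step 1: nearly independent columns.** Let $u_l$ be the columns of $M$. By exchangeability, $e_j=H(u_{j+1}\mid G,u_1,\dots,u_j)$ is nonincreasing, and it lies in $[0,m]$. Averaging gives $j\le\delta k$ with
$$e_j-e_{j+s}=O(m/k)=o(1),\qquad e_j-e_{j+t}=O(tm/k)=o(m).$$
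Put $\mathcal I=(G,u_1,\dots,u_j)$. The *total correlation* of several variables is the sum of their entropies minus their joint entropy. Conditionally on $\mathcal I$, it averages $o(1)$ for $s$ of the remaining columns and $o(mT)$ for $t$ of them.

Apply Lemma A.2 to the conditional law of $u_{j+1}$. This gives $V$ and $P$ as functions of $\mathcal I$. Divide the next $t$ columns into $T$ blocks of size $s$. Let $B$ be the $m\times T$ matrix of block sums, and let $\mathcal P$ list the projections $Pu_l$ of these $t$ columns.

By Pinsker's inequality, the conditional law of a block is within expected total variation $o(1)$ of a product law. Entropies of functions of the block therefore differ from their product values by $o(m)$. Applying functions separately to blocks cannot increase total correlation. Use this to bound $H(B,\mathcal P\mid\mathcal I)$ from below, and use subadditivity for $H(\mathcal P\mid\mathcal I)$. Lemma A.2 then yields
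$$H(B\mid\mathcal P,\mathcal I)\ge\tfrac T2(\mathbb E\dim V-3\delta m)\log s-o(mT).\tag{A.4}$$

**Step 2: entropy inside $V$.** Unconditionally, each row of $B$ has i.i.d. entries of entropy $h_s$. With probability $1-o(1)$, it belongs to a fixed typical set of size $2^{(1+o(1))h_sT}$. Apply Lemma A.1 with $\sigma=\Delta$ and $b=\lfloor T/\log^2T\rfloor$. We obtain a fixed matrix
$$D\in\{0,1\}^{L\times T},\qquad L=\lceil(1+\delta)h_sT/\lambda\rceil,$$
which maps at most $2^{o(T)}$ typical rows into any ball of radius $\Delta\sqrt L$.

For a deterministic sign vector $z$, define $\Psi(z)=H(\mathrm{rd}(Mz)\mid PMz,\mathcal I)$. Negating an unrevealed column preserves $\mathcal I$. Hence $\Psi(z)$ does not depend on $z_l$ for $l>j$, and we may take these entries to be $1$.

Form $z^{(i)}$ by negating the blocks selected by row $i$ of $D$. Then $Mz-Mz^{(i)}=2BD_i^T$. Given $Mz$ and all $\mathrm{rd}(Mz^{(i)})$, the matrix $B$ thus has entropy $o(mT)$. Moreover, $(Mz,\mathcal P,\mathcal I)$ determines every $PMz^{(i)}$. Consequently,
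$$H(B\mid\mathcal P,\mathcal I)\le H(Mz)+L\Psi(z)+o(mT).$$
Since $H(Mz)\le m\log(k+1)=o(mT)$, (A.4) gives
$$\Psi(z)\ge\lambda\,\mathbb E\dim V-C\delta k,\tag{A.5}$$
where $C$ is absolute.

**Step 3: entropy modulo $V$.** Given $\mathcal I$ and $\mathrm{rd}(Mx)$, there are $2^{O(m)}$ possible values of $\mathrm{rd}(PMx)$. The chain rule and conditioning give
$$H(\mathrm{rd}(Mx)\mid G)\ge H(\mathrm{rd}(PMx)\mid M)+\mathbb E\Psi(x)-O(m).$$
By Lemma A.4, the first term on the right is at least $\mathbb E\min(k,\lambda\operatorname{codim}V)-2\delta k$. Let $\mathcal B$ be the event $\lambda\operatorname{codim}V>k$. By (A.5),
$$H(\mathrm{rd}(Mx)\mid G)\ge m\lambda-2k\,\mathbb P(\mathcal B)-C\delta k.$$
If $\mathbb P(\mathcal B)\le\theta/4$, the second alternative in (A.3) follows.

**Step 4: large codimension.** Suppose $\mathbb P(\mathcal B)>\theta/4$. For every value of $\mathcal I$, the conditional entropy of $PM$ is at most $\delta mk$. For each row $z$ of $M$, the matrix $G$ locates $PMz$ within distance $\Delta\sqrt m$. On $\mathcal B$ and the event of Lemma A.4, the pair $(\mathcal I,PM)$ thus leaves at most $2^{\delta k}$ choices for each row.

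Let $N(G)$ be the number of matrices with rounded Gram matrix $G$. We have
$$\log N(G)=-\log\mathbb P(\mathcal I\mid G)-\log\mathbb P(M\mid\mathcal I).$$
Since $\mathcal B$ is determined by $\mathcal I$, it follows that $\mathbb E[1_{\mathcal B}\log N(G)]\le4\delta mk$. For small $\delta$, the set of matrices with $\log N(G)\le\theta mk/2$ therefore has probability at least $\theta/8$.

By the bounded differences inequality, $M$ can be moved into this set by replacing $O(\sqrt k)$ columns on average. Record their positions and their old and new values. This record has entropy $o(mk)$. Given the record and $G$, the new rounded Gram matrix has $2^{O(m^2)}$ possible values. Hence $H(M\mid G)\le\theta mk/2+o(mk)$, which proves (A.3). ∎

### A.4 Proof of Theorem 4.3

Use (A.1), rename $n+1$ as $n$, and decrease $a$ and $\epsilon$ slightly to absorb constants. It suffices to show that, for a uniform sign matrix $U$, whp every sign matrix $U'$ of the same size satisfies
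$$\mathcal E:=\Phi(JEJ)\ge n^{1-a}d,\qquad E=U'U'^T-UU^T,\qquad d=\min_R|U'R-U|.\tag{A.6}$$
Appending the same columns to both matrices does not change $E$. It does not change $d$ either, since the triangle inequality lets an optimal matching pair the common columns. We may therefore assume that there are $k$ columns.

Call $U'$ a *counterexample* if it violates (A.6). To *align* it means to apply a signed column permutation, which preserves $E$. Let $x_i$ and $y_i$ be the rows of $U$ and $U'$, and put $v_i=(x_i-y_i)/2$ and $W=U'-U$. A single subscript selects rows of a matrix. All probabilistic events below concern $U$ alone, so they apply to all counterexamples at once.

At most $\mathcal E/n^2$ singular values of $JEJ$ exceed $n$, and $E-JEJ$ has rank at most two. Rounding a singular value decomposition gives
$$E=BB'^T+E',\qquad\|E'\|_F^2\le2\mathcal E+2.\tag{A.7}$$
Here $B$ and $B'$ have at most $\mathcal E/n^2+2$ columns, with entries in the *grid* $n^{-5}\mathbb Z\cap[-n^2,n^2]$. For a counterexample, $\mathcal E\le n^{3-a}\log n$. Thus $B$ and $B'$ have $O(n^{1-a}\log n)$ columns, and $\|E'\|_F=o(n\Delta)$.

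**Step 1: most rows are close.** We show that, for every fixed $\gamma>0$, whp each counterexample can be aligned so that $|v_i|\le\gamma k$ for all but $\gamma n$ rows.

Partition the rows into $q=\lceil5/\epsilon\rceil$ nearly equal sets $I_1,\dots,I_q$, and put $\gamma'=\gamma/(13q)$. For each $j$, choose a set $A$ of $m$ rows outside $I_1\cup I_j$, with $m$ as in Theorem A.1. Let $M=U_A$.

Call two rounded Gram matrices *neighbors* if they come from sign matrices $M,M'$ with $\|M'M'^T-MM^T-B_AB_A'^T\|_F\le n\Delta$, for some grid matrices of the above width. This relation is symmetric, and each matrix has $2^{O(n^2)}$ neighbors. Let $\mathcal L$ list all $M'$ whose rounded Gram matrix is a neighbor of $G=\mathrm{rd}(MM^T)$. Symmetry gives $\mathbb E[|\mathcal L|/N(G)]\le2^{O(n^2)}$. By Theorem A.1 and Markov's inequality, whp $|\mathcal L|=2^{o(nk)}$.

For each $M'\in\mathcal L$ and each grid matrix $B_A$, define
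$$\Gamma=\{(x,y):\|M'y-Mx-B_A\xi\|\le\Delta\sqrt m\text{ for some grid vector }\xi\}.$$
Given $y-y'$, the vector $M(x-x')/2$ lies in one of $2^{o(k)}$ balls of radius $\Delta\sqrt m$. Since $m\lambda\sim2k$ and $2>\log3$, Lemma A.1 applies to ternary vectors with $b=\lfloor k/\log^2k\rfloor$. Whp all these relations have multiplicity $2^{o(k)}$.

Apply Lemma A.3 with $w=k$ and $\gamma'$. The rows in $I_1\cup I_j$ are independent of $M$. The probability that $\gamma'n/2$ of them are exceptional for some relation is at most $2^{o(nk)+n-\delta\gamma'nk/2}=o(1)$.

By (A.7), a counterexample has $U'_A\in\mathcal L$, and $(x_i,y_i)\in\Gamma$ for all but $o(n)$ rows. Hence some $R_j$ satisfies $|x_i-R_jy_i|\le\gamma'k$ for all but $\gamma'n$ rows of $I_1\cup I_j$. It follows that
$$\sum_{i\in I_1}|x_i-R_jR_1^{-1}x_i|\le4\gamma'nk.$$
Whp any two columns of $U$ both agree and disagree on at least $n/(3q)$ rows of $I_1$. Thus $R_j$ and $R_1$ differ in at most $12q\gamma'k$ coordinates. Aligning by $R_1$ proves the claim.

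**Step 2: halving the error.** Put
$$\beta=a/200,\qquad w_*=\lceil n^\beta\max(1,\mathcal E/n^2)\rceil.$$
We show that whp each counterexample can be aligned so that
$$|v_i|\le w_*\quad\text{on a set }I\text{ of at least }0.99n\text{ rows}.\tag{A.8}$$

Let $w\in[n^\beta,2\gamma k]$ be a power of two. Put $t=\log(k/w)$, $m=\lceil n/t^3\rceil$ and $\sigma=\sqrt w\,n^{-\beta/4}$. There are $2^{O(wt)}$ vectors in $\{-2,\dots,2\}^k$ with at most $2w$ nonzero entries. Apply Lemma A.1 to this set with $b=\lfloor w/\log^2k\rfloor$, so that $q\ge n^{\beta/5}$. Its hypothesis holds for small $\gamma$, because $m\log n\ge k/t^3$ while $wt=kt2^{-t}$. Since $\binom nmq^{-m}\le(et^3/q)^m$, its conclusion holds whp for $U_A$, simultaneously for all $w$ and all sets $A$ of $m$ rows.

Fix $A$, a pattern of at most $w$ sign changes in each of its rows, and a grid matrix $B_A$ with at most $3n^{-\beta}w$ columns. There are $2^{O(mwt)}$ choices. Together with $M=U_A$, the pattern determines a matrix $M'$. Define
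$$\Gamma=\{(x,y):|x-y|\le w,\ \|M'y-Mx-B_A\xi\|\le\sigma\sqrt m\text{ for some grid vector }\xi\}.$$
With $v=(x-y)/2$, we have $M'y-Mx=(M'-M)y-2Mv$. So $y-y'$ places $M(v-v')$ in one of $2^{o(w)}$ balls of radius $\sigma\sqrt m$. Hence $\Gamma$ has multiplicity $2^{o(w)}$.

Apply Lemma A.3 with $\frac12$ in place of $\gamma$. Given $M$, the probability of $N$ exceptional rows outside $A$ is at most $2^{n-\delta wN}$. A union bound shows that whp every choice has $O(mt)$ such rows.

Now suppose that $w\ge w_*$ and that a counterexample has $|v_i|\le w$ on a set $I$ with $|I|\ge n/2$. By (A.7), $\|E'\|_F^2\le3n^{2-\beta}w$. Choose $A\subset I$ to consist of the $m$ rows of $E'$ of smallest norm. Then $\|E'_{A,i}\|\le\sigma\sqrt m$ for all but $6n^{1-\beta/2}$ indices $i$. After realignment, $|v_i|\le w/2$ on all but $O(n/t^2)$ rows of $I$.

Start from Step 1 and repeat. Each repetition increases $t$ by one, so the total loss is $\gamma n+O(n/\log(1/\gamma))$ rows. For small $\gamma$, this proves (A.8).

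**Step 3: the case $\mathcal E\ge n^{2-5\beta}$.** Put $\mu=n^{1-0.9a}$. Whp the following holds for all $|I|\ge0.95n$ and all integers $w\in[n^{0.9a},k]$: a ball of radius $3\sqrt{\mu w}$ contains $U_Iv$ for at most $2^{o(w)}$ ternary vectors $v$. Indeed, use Lemma A.1 with $\sigma=4\sqrt w\,n^{-0.45a}$ and $b=\lfloor w/\log^2k\rfloor$. Then $|I|\log q\ge1.7k$, which exceeds $k\log3$ and allows a union bound over $I$ and $w$.

Fix $w_*$, the set $I$, the pattern of sign changes on $I$, and $B_I$. For each $w_*$ there are $2^{O(nw_*\log n)}$ choices. Together with $U_I$, they determine $W_I$, and $\|W_I\|_F^2\le4nw_*$. Let $S$ be spanned by the columns of $B_I$ and the left singular vectors of $W_I$ with singular value above $\sqrt\mu$. Then $\dim S\le7n^{0.9a}w_*$.

Put $w_1=n^{0.91a}w_*$. Call a ternary vector $v$ *hidden* if $|v|\ge w_1$ and $\operatorname{dist}(U_Iv,S)\le2\sqrt{\mu|v|}$. The ball of radius $k\sqrt n$ in $S$ has a unit net of size $2^{o(w_1)}$. Thus there are $2^{o(w)}$ hidden vectors of weight $w$.

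For $i\notin I$, let $h_i$ be the largest weight of a hidden vector that agrees with $x_i$ on its support, or zero if there is none. Given $U_I$, these variables are independent, and $\mathbb P(h_i=w)\le2^{-w+o(w)}$ for $w\ge w_1$. Hence $\mathbb E2^{h_i/2}\le2$, and $\sum h_i\le nw_1$ except with probability $2^{n-nw_1/2}$. Whp this bound holds for every choice above.

For a counterexample, $v_i$ agrees with $x_i$ on its support, and
$$E_{I,i}=W_Ix_i-2U_Iv_i-2W_Iv_i.$$
If $|v_i|\ge w_1$ and $v_i$ is not hidden, projection onto $S^\perp$ gives $\mu|v_i|\le\|E'_{I,i}\|^2+\|W_Ix_i\|^2$. By (A.7) and (F7), the right sides sum to $O(n^2w_*\log n)$. Since $w_*=O(n^{6\beta-2}\mathcal E)$,
$$d\le\sum_i|v_i|\le2nw_1+O(n^2w_*\log n/\mu)=O(n^{-1+0.94a}\mathcal E).$$
So (A.6) holds, a contradiction.

**Step 4: the case $\mathcal E<n^{2-5\beta}$.** Now $\mathcal E=\|JEJ\|_F^2$ and $w_*=\lceil n^\beta\rceil$. Consider the integer matrices
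$$F_{ij}=E_{ij}-E_{ij_0}-E_{i_0j}+E_{i_0j_0}.$$
The average of $\|F\|_F^2$ over $(i_0,j_0)$ is $4\mathcal E$. We can therefore write $E=F+\rho\mathbf 1^T+\mathbf 1\rho'^T$, where $|F|\le4n^{2-5\beta}$ and $\rho,\rho'$ have integer entries of size $O(k)$. Remove from $I$ the $o(n)$ rows in which $F$ has more than $n^{1-4\beta}$ nonzero entries.

*Few columns are changed on $I$.* Let $T$ be the union of the supports of $v_i$, $i\in I$, and put $\tau=\lceil n^{2\beta}\rceil$. Suppose $|T|>\tau w_*$. Choose $\tau$ rows in turn, each adding a new coordinate to the union of supports. This gives $A\subset I$ with $|A|=\operatorname{rank}W_A=\tau$. All but $o(n)$ indices $i\in I$ have $F_{A,i}=0$, that is,
$$W_Ax_i=2U'_Av_i+\rho_A+\rho'_i\mathbf 1.$$
There are $2^{O(\tau w_*\log n)}$ choices of $A$, its sign changes and $\rho_A$. Fix one and condition on $U_A$. The right side has $2^{O(w_*\log n)}$ possible values. By (F1), a row outside $A$ can satisfy the equation with probability at most $2^{-\tau/2}$. The probability that $n/2$ rows can do so is at most $2^{n-\tau n/4}$. A union bound excludes this, so $|T|=O(n^{3\beta})$.

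*The rows in $I$ can be matched exactly.* The matrix $F_{I,I}$ has rank at most $2|T|+2$. A basis of its rows shows that it has $O(n^{1-\beta})$ nonzero columns. Remove their indices from $I$. Now $|I|\ge0.95n$ and $F_{I,I}=0$. Let $J_I$ be the centering projection on $\mathbb R^I$. Then $J_IE_{I,I}J_I=0$, so $J_IU'_{I,T}$ and $J_IU_{I,T}$ have the same column space.

Whp, for every set $T$ of at most $n^{1/3}$ coordinates:

- a nonconstant affine function of these coordinates vanishes on at most $0.8n$ rows of $U$;
- an affine function depending on at least two of them lies in $\{\pm1\}$ on at most $0.8n$ rows.

Indeed, the relevant subsets of $\{\pm1\}^T$ have density at most $3/4$. They are unions of at most two affine sections, so there are $2^{O(|T|^2)}$ of them. Hoeffding's inequality and a union bound apply.

The first property shows that $J_IU_{I,T}$ has rank $|T|$. The second shows that each column of $U'_{I,T}$ is an affine function of at most one column of $U_{I,T}$. Equality of ranks forces these functions to be nonconstant and their columns to be distinct. After realignment, $v_i=0$ on $I$.

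*The remaining rows.* Whp every $I$ with $|I|\ge0.95n$ and every ternary $v$ satisfy
$$\|J_IU_Iv\|^2\ge n^{1-0.9a}|v|.\tag{A.9}$$
If this fails, at least $0.94n$ of the integers $x_j^Tv$ lie in an interval of length $20n^{-0.45a}\sqrt{|v|}$. Only $O(k^2)$ intervals need be considered. By (F1), each has probability at most $\min(\frac12,|v|^{-1/2})+10n^{-0.45a}$ for one row.

There are $2^{o(n)}$ vectors with $|v|\le n/\log^2n$. For each, the failure probability is at most $2^{0.33n}(0.51)^{0.94n}\le2^{-n/2}$. For each of the other at most $3^k$ vectors, it is at most $O(k^2)\,2^n(11n^{-0.45a})^{0.94n}\le2^{-1.6k}$. This proves (A.9).

Put $g_i=J_IU_Iv_i$, and let $\bar g$ be their average. Since $E_{I,i}=-2U_Iv_i$, we have $4\sum_i\|g_i-\bar g\|^2\le\mathcal E$. More than half of the $g_i$ vanish, so $\sum\|g_i\|^2\le2\sum\|g_i-\bar g\|^2$. By (A.9), $n^{1-0.9a}d\le\mathcal E$. This contradiction completes the proof. ∎

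## B Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

Choose an integer $r$ with $r-(r+1)/(1+\theta)\ge2$. The number $N_0=\{(2s+1)N+1\}^{rb}$ bounds both the number of assignments to at most $rb$ coordinates and the size of a Hamming ball of radius $b$.

Let $S\subset\mathcal S$ have more than $N_0^2$ points. Assignments matched by at most $N_0$ points of $S$ cover at most $N_0^2$ points. So there is $v_0\in S$ whose restriction to any set of at most $rb$ coordinates is shared by more than $N_0$ points of $S$. We can then choose successively $v_1,\dots,v_r\in S$ and disjoint sets $T_1,\dots,T_r$ of size $b$, such that $v_j$ agrees with $v_0$ on $T_1,\dots,T_{j-1}$ and differs from it throughout $T_j$.

Fix such a tuple. Expose first the columns of $D$ outside these sets, and then those in $T_r,\dots,T_1$. The vector $D(v_j-v_0)$ is determined when $T_j$ is exposed. By (F1), it has norm at most $2\sigma\sqrt L$ with conditional probability at most $(C_0\sigma/\sqrt b)^L$, where $C_0$ is absolute. The probability that some such tuple is mapped into one ball is therefore at most
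$$|\mathcal S|^{r+1}(C_0/q)^{rL}\le C_0^{rL}q^{-2L}\le q^{-L}.\qquad∎$$

### B.2 Proof of Lemma A.2

Assume $\delta<1$. Choose an integer $\ell$ so large that $A=(\ell+1)/\delta$ and $\theta=A^{1/\ell}-1$ satisfy $24\theta\le\delta$. Put $N=2^\ell$ and $S_j=\zeta_1+\dots+\zeta_j$. Call a subgroup $\Lambda\subset\mathbb Z^m$ *admissible* if
$$A\,H(\zeta_1\bmod\Lambda)\le H(S_N\bmod\Lambda).$$
The whole group is admissible, and admissibility depends only on $\Lambda\cap[-2N,2N]^m$. Minimize the size of this intersection, and take the group it generates. The resulting $\Lambda$ is admissible and has no admissible proper subgroup. Since $H(S_N)\le m(\ell+1)$, we have $H(\zeta_1\bmod\Lambda)\le\delta m$. Let $r$ be the rank of $\Lambda$.

Let $\omega$ record the cosets of all the summands, and write $H_\omega$ for entropy conditional on $\omega$. Subtract fixed coset representatives from the $\zeta_i$ to obtain $\xi_i\in\Lambda$, with partial sums $T_j$. For a proper subgroup $\Lambda'$,
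$$H(S_N\bmod\Lambda')\ge H(S_N\bmod\Lambda)+H_\omega(T_N\bmod\Lambda'),$$
with equality when $N$ is replaced by $1$. As $\Lambda'$ is not admissible,
$$H_\omega(T_N\bmod\Lambda')<A\,H_\omega(T_1\bmod\Lambda').\tag{B.1}$$

**Step 1: entropy modulo two.** We claim that
$$H_\omega(T_N\bmod2\Lambda)\ge(1-\delta)r.\tag{B.2}$$
Take a maximal group $W$ with $2\Lambda\subset W\subset\Lambda$ and
$$H_\omega(T_N\bmod2\Lambda\mid T_N\bmod W)\ge(1-\delta)\log[W:2\Lambda].$$
Suppose $W\ne\Lambda$. Put $h_j=H_\omega(T_{2^j}\bmod W)$. By (B.1), some $j<\ell$ has $0<h_j\le h_{j+1}\le(1+\theta)h_j$.

The conditional laws of $T_{2^j}\bmod W$, for two independent values of $\omega$, have average distance $\varrho$ at most $\theta h_j$. Choose one law whose average distance to the others is at most $\theta h_j$. Its distance to itself is at most $2\theta h_j$. By (F5), the uniform law on some subspace $W'/W$ has average distance at most $12\theta h_j$ from the conditional laws.

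With $g=H_\omega(T_{2^j}\bmod W\mid T_{2^j}\bmod W')$, this says
$$(h_j-g)+(\log[W':W]-g)\le24\theta h_j\le\delta h_j.$$
Both terms are nonnegative. Hence $g>0$ and $g\ge(1-\delta)\log[W':W]$. Adding independent summands cannot decrease the conditional entropy defining $g$. By the chain rule, $W'$ contradicts the maximality of $W$. This proves (B.2).

**Step 2: binary digits.** Let $T^{(i)}$ be sums of disjoint blocks of $N$ of the $\xi$'s, and put $Q_j=\sum_{i<j}2^iT^{(i)}$. The residue of $Q_j$ modulo $2\Lambda$ is that of $T^{(0)}$. Conditioning further on $T^{(0)}$ and using (B.2) gives $H_\omega(Q_j)\ge(1-\delta)r+H_\omega(Q_{j-1})$. Therefore $H_\omega(Q_j)\ge(1-\delta)rj$.

**Step 3: removing the dilations.** By (F6), $f(q)=H_\omega(T_q)$ is concave. Also $f(q)\le m\log(q+1)$. For a further summand $\xi$,
$$\mathrm I(\xi;\xi+T_q\mid\omega)=f(q+1)-f(q)\le m\log(q+1)/q.$$
Put $j=\lfloor\frac{1-\delta}2\log s\rfloor$ and $q=\lfloor s/2^j\rfloor$. For $i<j$, write $2^i\xi+T_s$ as a sum of $2^i$ terms of the form $\xi+T_q$ and an independent remainder. These terms are independent given $(\xi,\omega)$. Hence
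$$H_\omega(T_s+2^i\xi)-f(s)=\mathrm I(\xi;2^i\xi+T_s\mid\omega)\le2^im\log(q+1)/q.$$
Take $Q_j$ independent of $T_s$, and apply (F6) to each of its summands. We obtain
$$(1-\delta)rj\le H_\omega(T_s+Q_j)\le f(s)+N2^jm\log(q+1)/q.$$
For $s$ large in terms of $\delta$, the last term is at most $m$, and $f(s)\ge\frac12(r-3\delta m)\log s$.

Finally, let $V$ be the span of $\Lambda\cap\{0,\pm2\}^m$. Then $\dim V\le r$, and $P\zeta_i$ is a function of $\zeta_i\bmod\Lambda$. Both assertions follow. ∎

### B.3 Proof of Lemma A.3

In this proof, $o(1)$ tends to zero with $\delta$, uniformly in the dimensions. We first record a consequence of (F3). If $y\in\{\pm1\}^\ell$ has $H(y)\ge\ell-D$, and signed permutations $R,R'$ differ in $j$ output coordinates, then
$$j\le4\,\mathbb E|Ry-R'y|+16D.\tag{B.3}$$
Indeed, $|Ry-R'y|$ is a 2-Lipschitz function of $j$ coordinates, and its uniform mean is at least $j/2$. So $j/2\le\mathbb E|Ry-R'y|+2\sqrt{jD}$.

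**Step 1: the dense case.** Let $(x,y)$ be random in a relation on $\{\pm1\}^\ell$ of multiplicity $2^{o(\ell)}$, with $H(x)=\ell-o(\ell)$. We show that $\mathbb E|x-Ry|=o(\ell)$ for some $R$.

The multiplicity bound gives $H(x\mid y)=o(\ell)$. Hence $H(y)=\ell-o(\ell)$ and $H(y\mid x)=o(\ell)$. By (F3), couple $y$ with a uniform $\tilde y$ so that $y-\tilde y$ has expected weight $o(\ell)$, and thus entropy $o(\ell)$.

Obtain $\tilde y'$ by flipping each coordinate of $\tilde y$ with probability $\frac14$. Draw $(x',y')$ from $\tilde y'$ using an independent copy of the same coupling. Since $H(\tilde y\mid\tilde y-\tilde y')=\frac34\ell$,
$$\tfrac34\ell-o(\ell)\le H(x\mid y-y')\le H(x\mid x-x')+o(\ell)\le\ell-\mathbb E|x-x'|+o(\ell).$$
The average of $\mathbb Ex_jx_j'$ is therefore at least $\frac12-o(1)$.

Let $L_j$ be the degree-one part of $\mathbb E[x_j\mid\tilde y]$. Fourier expansion gives
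$$\mathbb Ex_jx'_j\le(\mathbb Ex_j)^2+\tfrac14+\tfrac14\mathbb EL_j^2.$$
The first term averages $o(1)$ by Pinsker's inequality. Thus $\mathbb E(x_j-L_j)^2=1-\mathbb EL_j^2$ averages $o(1)$. The sign of $L_j$ is at least as close to $L_j$ as $x_j$ is. Applying (F4) to this sign shows that $x_j$ equals a fixed sign times $\tilde y_{\pi(j)}$, except with average probability $o(1)$. Since $H(x)=\ell-o(\ell)$, the image of $\pi$ has size $\ell-o(\ell)$. Changing $o(\ell)$ of its values gives $R$.

**Step 2: arbitrary $w$.** Let $(x,y)$ be random in $\Gamma$, with $H(x)\ge k-\delta w$. Then $H(y)\ge k-2\delta w$. We show that $\mathbb E|x-Ry|=o(w)$ for some $R$.

Fix a small absolute constant $c_0$. Choose a set $S$ of $\ell\in[w,w/c_0]$ coordinates that contains every $j$ with $\mathbb P(x_j\ne y_j)>c_0$. Let $\xi$ be the restriction of $(x-y)/2$ to $S^c$. Primes now denote an independent copy.

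Independent signs $b,b'$ satisfy $H(b-b')\ge\frac34\{H(b)+H(b')\}$. To see this, use the bounds $4t(1-t)\le h(t)\le2\sqrt{t(1-t)}$ for binary entropy. If $t,t'$ are the two success probabilities, they give
$$H(b\mid b-b')\le2\sqrt{t(1-t)t'(1-t')}\le\tfrac14\{h(t)+h(t')\}.$$
By the chain rule, $H(y-y'\mid\xi)\ge\frac34\{H(y\mid\xi)+H(y')\}$. Since $H(y-y')\le\frac32k$,
$$\mathrm I(\xi;y-y')\le\tfrac34H(\xi)+3\delta w.\tag{B.4}$$

Let $t_j$ be the conditional probability, given $\xi_{<j}$, that $\xi_j$ differs from its most likely value. Then $t_j\le\frac23$ and $\mathbb Et_j\le c_0$. Every probability vector $(\pi_i)$ has entropy at most $C\sum_{i\ne i'}\sqrt{\pi_i\pi_{i'}}$, by comparison with Rényi entropy of order $\frac12$. It follows that
$$H(\xi_j\mid\xi_j-\xi'_j,\xi_{<j},\xi'_{<j})\le C(\mathbb E\sqrt{t_j})^2\le C\,\mathbb E\Big[t_j\log\frac1{t_j}\Big]\,\mathbb E\Big[\frac1{\log(1/t_j)}\Big].$$
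For small $c_0$, this is at most $\frac18H(\xi_j\mid\xi_{<j})$. Summing gives $\mathrm I(\xi;\xi-\xi')\ge\frac78H(\xi)$.

The multiplicity bound gives $H(\xi-\xi'\mid y-y')\le\delta w$. Comparison with (B.4) yields $H(\xi)\le32\delta w$. A nonzero $\xi_j$ determines $x_j$, so $H(x\mid\xi)\le k-\mathbb E|\xi|$. Therefore
$$\mathbb E|\xi|\le33\delta w,\qquad H(x_S\mid y_{S^c})\ge\ell-33\delta w.$$

Let $\nu_z$ be the law of $(x_S,y_S)$ given $y_{S^c}=z$. Call $z$ *good* if $x_S$ has entropy at least $\ell-\sqrt\delta\,w$ under $\nu_z$. Good values have probability $1-o(1)$. For good $z_0$ and $z$, the mixture $\frac12(\nu_{z_0}+\nu_z)$ is supported in a relation of multiplicity at most $3\cdot2^{\delta w}$. Step 1 gives a signed permutation $R_z$ with expected error $o(\ell)$ under both laws. By (B.3) under $\nu_{z_0}$, it differs from $R_{z_0}$ in $o(\ell)$ coordinates. Hence $R_{z_0}$ works for every good $z$. Extend it by the identity on $S^c$.

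**Step 3: counting points.** If at most $2^{k-\delta w}$ points $x$ occur in $\Gamma$, there is nothing to prove. Otherwise, let $\nu$ choose such a point uniformly, together with a partner. Step 2 gives $R$.

Suppose more than $2^{k-\delta w}$ points are exceptional for $R$. Let $\nu'$ choose one uniformly, together with a partner satisfying $|x-Ry|>\gamma w$. Step 2, applied to $\frac12(\nu+\nu')$, gives $R'$ with expected error $o(w)$ under both laws. By (B.3) under $\nu$, $R$ and $R'$ differ in $o(w)$ coordinates. Thus $\mathbb E_{\nu'}|x-Ry|=o(w)$, a contradiction for small $\delta$. ∎

### B.4 Proof of Lemma A.4

Choose a constant $\gamma>0$ so that $d=\lfloor\gamma k\rfloor$ satisfies $\sum_{i\le d}\binom ki\le2^{\delta k/8}$. Lemma A.1, with $b=\lfloor k/\log^2k\rfloor$, gives a fixed matrix
$$D\in\{0,1\}^{L\times d},\qquad L=\lceil(1+\delta/12)d/\lambda\rceil,$$
such that $z\mapsto\mathrm{rd}(Dz)$ is at most $2^{o(k)}$-to-one on $\{\pm1\}^d$. Call a tuple $(x_0,\dots,x_L)$ of sign vectors *special* if, on some set $T$ of $d$ coordinates, $x_0=-\mathbf 1$ and $x_j=2D_j-\mathbf 1$ for all $j\ge1$.

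Every set $S\subset\{\pm1\}^k$ with $|S|\ge2^{\delta k}$ contains at least $\{|S|/(2\binom kd)\}^{L+1}$ special tuples. Indeed, on some $T$ every pattern is taken by at least $|S|/(2\binom kd)$ members of $S$. Otherwise, deleting one rare pattern for each $T$ would leave at least half of $S$, contradicting (F2).

Fix $V$ of codimension $c\ge1$, the case $c=0$ being trivial. Let the rows of $Q$ be an orthonormal basis of $V^\perp$. By the Cauchy–Binet formula, some set $A$ of $c$ columns forms a submatrix $Q'$ whose determinant has absolute value at least $2^{-m/2}$. For a fixed special tuple, consider the event
$$\|QM(x_j-x_0)\|\le2\Delta\sqrt m\qquad(j=1,\dots,L).\tag{B.5}$$

Condition on the entries of $M$ outside $A\times T$. The event confines each $M_{A,T}D_j^T$ to a translate of the ellipsoid $\{\xi:\|Q'\xi\|\le\Delta\sqrt m\}$. Since $\|Q'\|\le1$, every rounding cell that meets it lies in the doubled ellipsoid, whose volume is at most $\Delta^c2^{O(m)}$. So $\mathrm{rd}(M_{A,T}D^T)$ has $2^{O(mL)}$ possible values. By the choice of $D$, the probability of (B.5) is at most
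$$2^{O(mL)+o(mk)-cd}\le2^{-(L+1)(c\lambda-\delta k/4-o(k))}.$$

If the lemma fails for $V$, then (B.5) holds for at least $2^{(L+1)(k-c\lambda+7\delta k/8-1)}$ special tuples. There are at most $2^{k(L+1)}$ tuples in all. By Markov's inequality, failure has probability at most $2^{-\delta kL/2}$. There are at most $3^{m^2}$ choices of $V$. Since $m=O(n)$ and $kL\asymp n^2\log n$, a union bound completes the proof. ∎
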